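# Using Set Cover Algorithms for Approximating the Partial Cover Problem Below $\Delta_E$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *partial set cover* problem the vertices of a hypergraph have weights and its edges have lengths, and we look for a lightest set of vertices that covers a prescribed total length. Bar-Yehuda gave a $\Delta_E$-approximation algorithm, where $\Delta_E\ge 2$ bounds the edge cardinality. We show that improvements on this ratio for the classic problem, in which every edge must be covered, carry over to the partial problem. For $0<\gamma\le 1$, a $(\Delta_E-\gamma)$-approximation for unit weight set cover on $O(\Delta_E^3|V|/\gamma)$ vertices yields a randomized $(\Delta_E-c\gamma)$-approximation for partial set cover with arbitrary weights and lengths. Here $c>0$ is an absolute constant, and the reduction is polynomial in the input size and $1/\gamma$.

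For partial vertex cover this gives the ratio $2-\Omega(1/\sqrt{\log|V|})$ in randomized polynomial time. The best previous ratios in terms of $|V|$ were $2$ for general weights and lengths, and $2-\Omega(\log\log|V|/\log|V|)$ for unit weights and lengths. Our results extend to any fixed number $r$ of simultaneous covering requirements, with the saving divided by $r^2$.

**Keywords:** Approximation Algorithm, Partial Covering, Vertex Cover, Set Cover, Randomized Reduction, Linear Programming.

## 1 Introduction

### 1.1 Definitions and Notations

An instance consists of a hypergraph $H=(V,E)$, nonnegative vertex weights $\omega$, nonnegative edge lengths $\ell_1,\dots,\ell_r$, and covering bounds $\widehat\ell_1,\dots,\widehat\ell_r$. All numbers are rational, and parallel edges are allowed. We write:

- $n=|V|$ and $f=\Delta_E=\max\{2,\max_{e\in E}|e|\}$. When we pass to a smaller instance, $n$ and $f$ keep their values and serve as upper bounds.
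- $E(C)=\{e\in E: e\cap C\ne\emptyset\}$ for $C\subseteq V$.
- $\omega(C)=\sum_{v\in C}\omega(v)$, and $\ell_j(E')=\sum_{e\in E'}\ell_j(e)$ for $E'\subseteq E$.
- $x(e)=\sum_{v\in e}x_v$, $\ \omega(x)=\sum_v\omega(v)x_v$ and $\omega(x;X)=\sum_{v\in X}\omega(v)x_v$, for a vector $x$ indexed by vertices.
- $W=\max_{v\in V}\omega(v)$.

A set $C\subseteq V$ is a *cover* if $\ell_j(E(C))\ge\widehat\ell_j$ for every $j$. We assume that a cover exists, and $C^*$ denotes one of minimum weight. The case $r=1$ is the partial set cover problem. If also $f=2$, it is the partial vertex cover problem.

A *set cover* is a set of vertices that meets every edge. Its complement contains no edge and is called *independent*.

A vector $x\in[0,1]^V$ is a *fractional cover* if
$$\sum_{e\in E}\ell_j(e)\min\{1,x(e)\}\ge\widehat\ell_j\qquad(j=1,\dots,r).$$
The fractional covers form a convex set, over which we can optimize by linear programming.

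### 1.2 Some History of Ratios Below $\Delta_E$

Set cover has a linear time $f$-approximation, due to Bar-Yehuda and Even [4]. For fixed $f$, Khot and Regev [19] ruled out every smaller constant under the Unique Games Conjecture. Recent preprints establish the corresponding NP-hardness for $f=2$ [23] and for $f\ge4$ [18]. The remaining question is how large a vanishing term can be subtracted from $f$.

We use two known answers. Both are polynomial time algorithms, possibly randomized, for set cover with $N$ vertices of unit weight.

- Karakostas [17] obtains the ratio $2-\Omega(1/\sqrt{\log N})$ on graphs.
- Halperin [13] obtains the ratio $f-\Omega(\log\log N/\log N)$ on $f$-uniform hypergraphs, for every fixed $f$.

### 1.3 The Partial Covering Problems

Bshouty and Burroughs [6] found a 2-approximation for partial vertex cover with unit lengths. They also showed that doing better, even on restricted families of instances, would improve the ratio for vertex cover. Bar-Yehuda [3] obtained the ratio $f$ for all weights and lengths, in time $O(|V|^2+\sum_e|e|)$.

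For graphs of maximum degree $d$ with unit weights and lengths, Gandhi, Khuller and Srinivasan [11] reached $2-\Theta(1/d)$, and Halperin and Srinivasan [14] reached $2-\Theta(\log\log d/\log d)$. The resulting ratio $2-\Omega(\log\log n/\log n)$ is the best earlier bound in terms of $n$ that we know of (see also [12]).

Several requirements were considered by Bera, Gupta, Kumar and Roy [5], who showed that a ratio of order $\log r$ is unavoidable when $r$ is part of the input. For graphs and fixed $r$, Bandyapadhyay, Banik and Bhore [2] gave a $(2+\epsilon)$-approximation in the unit case. Dabas, Khuller and Rivkin [10] gave a 2-approximation with weights and lengths, in time $n^{O(r)}$.

The known general reductions from partial covering lose a constant factor in the ratio itself. An LP-relative $\beta$-approximation for set cover gives the ratios $2\beta+2$ [16] and $\frac{\mathrm e}{\mathrm e-1}(\beta+1)$ [7]. Lagrangian relaxation loses a factor of $4/3$ [20], and this loss is inherent in that method [21]. Neither approach preserves a ratio slightly below $f$.

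Our reduction loses a constant factor only in the saving. Fix a rational $\gamma$ with $0<\gamma\le1$. The reduction needs the following subroutine.

> **Algorithm $A$.** Given an $f$-uniform hypergraph with at most $41f^3rn/\gamma$ vertices, $A$ returns a set cover. With probability at least $1/2$, its cardinality is at most $f-\gamma$ times the minimum.

From $A$ we obtain, with probability at least $1/2$, a cover of weight at most $(f-\eta)\,\omega(C^*)$, where
$$\eta=\frac{\gamma}{2^{19}r^2}.$$
For fixed $r$ the reduction is polynomial in the input size and $1/\gamma$, even when $f$ is part of the input. The improvement over [3] is in the ratio and in the number of requirements; our running time is much larger. On unit instances of small degree, the bound of [14] remains better than ours.

### 1.4 A Special Case: A Uniform Fractional Cover

To see the idea, suppose that an optimal fractional cover equals $1/f$ on a set $S$ and $0$ elsewhere. Then $S$ is an $f$-approximate cover. For vertex cover, the classic way to improve such a solution is to discard an independent subset of $S$. This is Hochbaum's method [15], built on the work of Nemhauser and Trotter [22].

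In the partial problem $S$ need not have a large independent subset, because $C^*$ may miss edges inside $S$ and compensate for them elsewhere. We therefore give each edge inside $S$ a *penalty*, which compares its length with the length that can be gained cheaply outside $S$. Algorithm $A$, run on a random hypergraph, leads to a heavy subset of $S$ with small penalty. We discard this subset and buy back the lost length outside $S$.

Several tools are borrowed. Guessing heavy vertices and rounding a basic solution follow [11, 2, 10]. Replacing weights by copies is standard [9], as is the analysis of a randomly sparsified blow-up by a union bound [8]. The rounding in Lemma 5 is the pipage rounding of Ageev and Sviridenko [1].

### 1.5 Overview

Section 2 shows that linear programming alone achieves the desired saving, unless the instance is close to the special case above. Section 3 uses $A$ to handle edges with penalties. Section 4 combines the two into the approximation algorithm and derives the new ratios.

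## 2 The Defect of a Fractional Cover

For $t\ge0$ let $\rho(t)=\min\{t,|t-1|\}$ be the distance from $t$ to $\{0,1\}$. The *defect* of $x\in[0,1]^V$ is
$$\Gamma(x)=\sum_{v\in V}\omega(v)\,\rho(fx_v).$$
The first lemma turns defect into a saving.

**Lemma 1** *There is a deterministic polynomial time procedure **Round** that, given a fractional cover $x$, returns a cover of weight at most*
$$f\,\omega(x)-\frac{\Gamma(x)}{64r}+2rW.$$

**Proof.** Put $p_v=\min\{1,fx_v\}$ and $q_v=1-p_v$. We take every vertex with $p_v=1$. Let $V'$ be the set of the other vertices, and let $E'$ be the set of edges contained in $V'$.

For $e\in E'$ with $|e|\ge2$, let $\bar e=\{a,b\}$ consist of two vertices of $e$ with the largest values of $p$. The average of $f$ numbers is at most the average of the two largest. Padding with zeros, we get
$$x(e)\le\frac{p_a+p_b}{2}.\tag{1}$$

*Step 1: choosing the vertices to be lowered.* Let $h_v=\omega(v)p_vq_v$ and $h=\sum_{v\in V'}h_v$. We find $U\subseteq V'$ with $\sum_{v\in U}h_v\ge h/(8r)$ and with the following property.

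$(*)$ For every $v\in U$ and every $j$, the edges with $v\in\bar e\subseteq U$ carry at most half of the $\ell_j$-length of the edges with $v\in\bar e$.

Color $V'$ with $4r$ colors, and put
$$\kappa(v)=\sum_{j=1}^r\frac{\ell_j(\{e: v\in\bar e,\ \bar e\text{ is monochromatic}\})}{\ell_j(\{e: v\in\bar e\})},$$
where $0/0=0$. For a uniformly random coloring, $\kappa(v)$ has expectation at most $1/4$. The method of conditional expectations therefore finds a coloring with $\sum_vh_v\kappa(v)\le h/4$. The vertices with $\kappa(v)\le1/2$ then account for at least half of $h$. Among these vertices, let $U$ be the color class with the largest sum of $h_v$. It has both required properties.

*Step 2: lowering.* Let $p'_v=p_v-p_vq_v/4$ for $v\in U$, and $p'_v=p_v$ for $v\in V'\setminus U$. For $e\in E'$ and $y\in[0,1]^{V'}$ define
$$\varphi_e(y)=\begin{cases}y_a&\text{if }e=\{a\},\\ 1-(1-y_a)(1-y_b)&\text{if }\bar e=\{a,b\}\text{ and }|\bar e\cap U|=1,\\ (y_a+y_b)/2&\text{if }\bar e=\{a,b\}\text{ and }|\bar e\cap U|\ne1.\end{cases}$$
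If $e=\{a\}$, then $\varphi_e(p')\ge 3p_a/4\ge x(e)$. For the other edges we use (1), in three cases.

**Case 1:** $\bar e\cap U=\emptyset$. Then $\varphi_e(p')\ge x(e)$.

**Case 2:** $\bar e\subseteq U$. Then $\varphi_e(p')\ge x(e)-(p_aq_a+p_bq_b)/8$.

**Case 3:** $a\in U$ and $b\notin U$. Since $(1-t)(1+t/4)^2\le1-t/4$ on $[0,1]$, we have
$$(1-p'_a)^2=q_a^2(1+p_a/4)^2\le q_a-p_aq_a/4.$$
Hence
$$\varphi_e(p')\ge1-\frac{(1-p'_a)^2+q_b^2}{2}\ge\frac{p_a+p_b}{2}+\frac{p_aq_a}{8}\ge x(e)+\frac{p_aq_a}{8}.$$

Multiply by $\ell_j(e)$ and sum over $E'$. By $(*)$, the coefficient of $p_vq_v/8$ is nonnegative for every $v\in U$. Since $x$ is a fractional cover, $y=p'$ satisfies
$$\sum_{e\in E'}\ell_j(e)\varphi_e(y)\ge\widehat\ell_j-\ell_j(E\setminus E')\qquad(j=1,\dots,r).\tag{2}$$

*Step 3: rounding.* Fix the coordinates outside $U$ at their values in $p'$. Then (2) is a system of $r$ linear inequalities in the coordinates in $U$. A basic solution in $[0,1]^U$ of minimum weight has at most $r$ fractional coordinates. Round these up. This preserves (2), because each $\varphi_e$ is nondecreasing.

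Next fix the coordinates in $U$, and do the same for $V'\setminus U$, where (2) is again linear. The result is a 0–1 vector $y$ that satisfies (2), with $\omega(y)\le\omega(p')+2rW$.

For this vector $\varphi_e(y)\le1$, and $\varphi_e(y)=0$ if $e$ is not covered. Together with $V\setminus V'$ we thus have a cover, of weight at most
$$\omega(p)-\frac{h}{32r}+2rW.$$
If $fx_v\ge1$, then $p_v=fx_v-\rho(fx_v)$. Otherwise $p_v=fx_v$ and $p_vq_v\ge\rho(fx_v)/2$. The claimed bound follows. $\square$

The second lemma says that two vectors far apart must produce a large defect.

**Lemma 2** *For all $x,y\in[0,1]^V$,*
$$f\sum_{v\in V}\omega(v)|x_v-y_v|\le2\Big(\Gamma(x)+\Gamma(y)+\Gamma\big(\tfrac{x+y}{2}\big)\Big).$$

**Proof.** Let $s,t\ge0$ and $m=(s+t)/2$. It suffices to prove $|s-t|\le2(\rho(s)+\rho(t)+\rho(m))$.

If $s$ and $t$ have a common nearest point in $\{0,1\}$, then $|s-t|\le\rho(s)+\rho(t)$. Otherwise $|m-\frac12|\le(\rho(s)+\rho(t))/2$. Since $\rho$ is 1-Lipschitz and $\rho(\frac12)=\frac12$, this gives $1\le\rho(s)+\rho(t)+2\rho(m)$. Now use $|s-t|\le1+\rho(s)+\rho(t)$. $\square$

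From now on $x$ is a fractional cover of minimum weight. Put
$$Z=\omega(x),\qquad\varepsilon=192\,r\eta Z,$$
$$S=\{v: fx_v\ge\tfrac12\},\qquad T=\{v\in S: fx_v\le1+\tfrac1{4f}\}.$$
Note that $Z\le\omega(C^*)$ and $\varepsilon\le\gamma Z/24$.

For each of the two sets $X=T$ and $X=V\setminus S$, let $y^X$ maximize $\omega(y;X)$ over the fractional covers $y$ with $\omega(y)\le fZ/(f-\eta)$. The five *test vectors* are $x$, the two vectors $y^X$, and the two midpoints $(x+y^X)/2$.

Call a cover *good* if its weight is at most $(f-\eta)\,\omega(C^*)+(2r+1)W$. The section ends with the following dichotomy.

**Theorem 2.1** *Either **Round** returns a good cover on some test vector, or $Z>0$ and the following hold:*

*(a) $\omega(S)\le fZ+\varepsilon$;*

*(b) $f\,\omega(x;V\setminus S)\le\varepsilon$ and $f\,\omega(C^*\setminus S)\le7\varepsilon$;*

*(c) $(f-\gamma)\,\omega(C^*\cap T)\le\omega(T)-\gamma Z/2$.*

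**Proof.** Suppose that none of the five covers is good. Lemma 1, applied to $x$, gives $fZ>(f-\eta)\omega(C^*)$. Hence $Z>0$, and the indicator vector of $C^*$ is feasible in the programs that define $y^X$.

Every test vector $y$ has weight at most $fZ/(f-\eta)$. By Lemma 1 again,
$$\frac{\Gamma(y)}{64r}\le\frac{f^2Z}{f-\eta}-(f-\eta)Z=\frac{2f-\eta}{f-\eta}\,\eta Z\le3\eta Z,$$
so $\Gamma(y)\le\varepsilon$. Lemma 2 now gives, for both choices of $X$,
$$f\,\omega(C^*\cap X)\le f\,\omega(y^X;X)\le f\,\omega(x;X)+6\varepsilon.\tag{3}$$
By the definition of $S$,
$$\sum_{v\in S}\omega(v)|fx_v-1|+f\,\omega(x;V\setminus S)=\Gamma(x)\le\varepsilon.\tag{4}$$
Thus $|\omega(S)-fZ|\le\varepsilon$, which proves (a). Part (b) follows from (3) and (4).

The same two inequalities give $f\,\omega(C^*\cap T)\le\omega(T)+7\varepsilon$. Also, (4) gives $\omega(S\setminus T)\le4f\varepsilon$, and so $\omega(T)\ge f(Z-5\varepsilon)$. Therefore
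$$\begin{array}{rcll}(f-\gamma)\,\omega(C^*\cap T)&\le&(1-\gamma/f)(\omega(T)+7\varepsilon)&\\&\le&\omega(T)-\gamma(Z-5\varepsilon)+7\varepsilon&[\omega(T)\ge f(Z-5\varepsilon)]\\&\le&\omega(T)-\gamma Z+12\varepsilon&[\gamma\le1]\\&\le&\omega(T)-\gamma Z/2&[\varepsilon\le\gamma Z/24].\end{array}$$
$\square$

## 3 Edges with Penalties

In this section $T$ is any weighted set of at most $n$ vertices. We are given a family $F$ of $f$-element subsets of $T$, a penalty $\pi_e\in[0,1]$ for each $e\in F$, and a number $G>0$ with $\omega(T)\le8fG/\gamma$. The penalty of a vector $\mu\in[0,1]^T$ is
$$P(\mu)=\sum_{e\in F}\pi_e\prod_{v\in e}\mu_v.$$

We construct a random $f$-uniform hypergraph $\widetilde H$. Let $\xi=G/(5f^2rn)$, and replace each $v\in T$ by $m_v=\lfloor\omega(v)/\xi\rfloor+1$ *copies*. There are at most
$$\omega(T)/\xi+n\le41f^3rn/\gamma$$
copies in all, so $A$ can be run on $\widetilde H$.

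For each $e\in F$ and each $v\in e$, perform $n$ trials. All trials are independent. With probability $1-\pi_e$ a trial does nothing. Otherwise it selects, uniformly and independently, one copy of each vertex of $e\setminus\{v\}$. It then adds the $m_v$ edges that consist of the selected copies and one copy of $v$. We call these edges a *fan*. Since $f\ge2$, a single selected copy covers the whole fan.

For a set $I$ of copies, let $i_v$ be the number of copies of $v$ in $I$. The *density vector* of $I$ is given by $\mu_v=i_v/m_v$.

**Lemma 3** *With probability at least $3/4$, every independent set $I$ of $\widetilde H$ has a density vector $\mu$ with*
$$nP(\mu)\le3|I|+2n.$$

**Proof.** For any set $I$ of copies, with density vector $\mu$, define
$$\Psi(I)=\sum_{e\in F}\pi_e\sum_{v\in e:\ \mu_v>0}\ \prod_{u\in e\setminus\{v\}}\mu_u,\qquad\Lambda(I)=\sum_{v:\ i_v>0}i_v\ln\frac9{\mu_v}.$$
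Summed over all trials, the probabilities of creating an edge inside $I$ total $n\Psi(I)$. So $I$ is independent with probability at most $\exp(-n\Psi(I))$.

Since $\binom mi\le(3m/i)^i$, we have
$$\sum_I\exp(-\Lambda(I))=\prod_{v\in T}\Big(1+\sum_{i=1}^{m_v}\binom{m_v}{i}\Big(\frac{i}{9m_v}\Big)^i\Big)\le\Big(\sum_{i\ge0}3^{-i}\Big)^n=\Big(\frac32\Big)^n.$$
By the union bound, except with probability at most $(3/2)^n\exp(-2n)\le1/4$, every independent set satisfies
$$n\Psi(I)\le\Lambda(I)+2n.\tag{5}$$

Assume that this holds, and let $I$ be independent. For $0<t\le1$, let $I_t$ consist of those members of $I$ that are copies of vertices with $\mu_v\ge t$. Then $I_t$ is independent too.

Consider an edge $e$ with $\mu_e:=\min_{v\in e}\mu_v>0$. For $t\le\mu_e$, the term of $\Psi(I_t)$ that belongs to $e$ and to a minimizing vertex equals $\pi_e\prod_{v\in e}\mu_v/\mu_e$. Its integral over $0<t\le\mu_e$ is $\pi_e\prod_{v\in e}\mu_v$. Hence
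$$\begin{array}{rcll}nP(\mu)&\le&\int_0^1n\Psi(I_t)\,dt&\\&\le&\int_0^1\Lambda(I_t)\,dt+2n&[\text{by (5)}]\\&=&\sum_{v:\,i_v>0}i_v\,\mu_v\ln(9/\mu_v)+2n&[v\text{ contributes for }t\le\mu_v]\\&\le&3|I|+2n&[s\ln(9/s)\le\ln9\text{ on }(0,1]].\end{array}$$
$\square$

Procedure **Sample** constructs $\widetilde H$, runs $A$ on it, and lets $I$ be the complement of the returned set cover. If the density vector of $I$ has weight at least $G/2$, the procedure scales it down to weight exactly $G/2$ and returns it. Otherwise it returns the zero vector.

**Theorem 3.1** *Suppose that some $D\subseteq T$ satisfies*
$$(f-\gamma)\,\omega(D)\le\omega(T)-2G\qquad\text{and}\qquad\sum_{e\in F:\ e\cap D=\emptyset}\pi_e\le r.$$
*Then, with probability at least $1/4$, **Sample** returns $\mu\in[0,1]^T$ with*
$$\omega(\mu)=G/2\qquad\text{and}\qquad P(\mu)\le20f^2r.\tag{6}$$

**Proof.** The edges disjoint from $D$ create at most $frn$ fans in expectation. By Markov's inequality, they create at most $4frn$ fans with probability at least $3/4$. This event and the event of Lemma 3 hold together with probability at least $1/2$. Given $\widetilde H$, algorithm $A$ succeeds with probability at least $1/2$. Assume that all three events occur.

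Take all copies of the vertices in $D$, and one selected copy from each fan created by an edge disjoint from $D$. This is a set cover of $\widetilde H$, of cardinality at most
$$\omega(D)/\xi+n+4frn\le\omega(D)/\xi+5frn.$$
There are at least $\omega(T)/\xi$ copies, so
$$|I|\ge\frac{\omega(T)-(f-\gamma)\omega(D)}{\xi}-5f^2rn\ge\frac{G}{\xi}=5f^2rn\ge20n.$$

Let $\mu'$ be the density vector of $I$. Since $\omega(v)\ge\xi(m_v-1)$,
$$\omega(\mu')\ge\xi(|I|-n)\ge\xi|I|/2\ge G/2.$$
So the procedure returns $\mu=\theta\mu'$, where $\theta=G/(2\omega(\mu'))\le5f^2rn/|I|\le1$. Lemma 3 gives $P(\mu')\le4|I|/n$. Therefore $P(\mu)\le\theta P(\mu')\le20f^2r$. $\square$

## 4 The $(\Delta_E-\eta)$-approximation algorithm

We return to $x$, $Z$, $\varepsilon$, $S$ and $T$ of Section 2. Only vertices of $T$ will be discarded from $S$, so the edges that meet $S\setminus T$ stay covered. Every other edge $e$ is of one of three kinds:

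- *inner*, if $|e\cap T|=f$;
- *boundary*, if $1\le|e\cap T|<f$;
- *outer*, if $e\cap S=\emptyset$.

A boundary edge with $k=|e\cap T|$ satisfies
$$x(e)\le\frac kf\Big(1+\frac1{4f}\Big)+\frac{f-k}{2f}\le1-\frac{f-k}{4f}\le1-\frac1{4(k+1)}.\tag{7}$$

For $y\in[0,1]^{V\setminus S}$, define the *surplus*
$$s_j(y)=\ell_j(E(S))+\sum_{e\text{ outer}}\ell_j(e)\min\{1,y(e)\}-\widehat\ell_j.$$
This function is concave and nondecreasing. Let $x^0$ be the restriction of $x$ to $V\setminus S$. Since $x$ is a fractional cover,
$$s_j(x^0)\ge\sigma_j,\qquad\text{where }\ \sigma_j=\sum_{e\text{ boundary}}\ell_j(e)(1-x(e))\ge0.\tag{8}$$

By linear programming we compute
$$B_j=\max\{s_j(y): y\in[0,1]^{V\setminus S},\ f\,\omega(y)\le7\varepsilon\},$$
together with a maximizer $z^j$.

If $Z>0$ and all $B_j\ge0$, we apply Section 3 to $T$, with $F$ the family of inner edges and with
$$G=\frac{\gamma Z}{4},\qquad\pi_e=\min\Big\{1,\sum_{j=1}^r\frac{\ell_j(e)}{B_j}\Big\}.$$
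Here $0/0=0$, and a positive number divided by $0$ is $\infty$. The condition on $G$ holds, because $\omega(T)\le2fZ=8fG/\gamma$.

The complete algorithm appears in Figure 1. The set $J$ and the vector $x'$ that it uses are constructed in Lemmas 5 and 6.

```
Procedure Improve(instance)
  compute x, Z, ε, S, T and the five test vectors
  L = { Round(y) : y is a test vector }
  compute B_1, ..., B_r
  If Z > 0 and all B_j ≥ 0
    repeat three times
      μ = Sample(T, inner edges, π, γZ/4)
      If μ satisfies (6)
        compute J and x'          /*Lemmas 5 and 6*/
        add (S \ J) ∪ Round(x') to L
  return a lightest member of L

Algorithm PartialCover(instance)
  L = all covers with at most 4r+2 vertices
  /*Guess the heaviest vertices of an optimal cover*/
  for each Q ⊆ V with |Q| = 4r+2
    V_Q = { v ∉ Q : ω(v) ≤ ω(u) for all u ∈ Q }
    H_Q = the instance on V_Q whose edges are the nonempty sets
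          e ∩ V_Q for e ∉ E(Q), each with the lengths of e,
          and whose j-th bound is reduced by ℓ_j(E(Q))
    If H_Q has a cover
      add Q ∪ Improve(H_Q) to L
  return a lightest member of L
```

Figure 1: Algorithm **PartialCover**

**Lemma 4** *In the second alternative of Theorem 2.1, all $B_j$ are nonnegative, and $D=C^*\cap T$ satisfies the hypotheses of Theorem 3.1.*

**Proof.** Let $b_j$ be the $\ell_j$-length of the inner edges missed by $C^*$. Inner edges lie in $T$, so these are exactly the inner edges disjoint from $D$.

Let $y^*$ be the indicator vector of $C^*\setminus S$. The set $C^*$ is a cover, and within $E(S)$ it covers length at most $\ell_j(E(S))-b_j$. Hence $s_j(y^*)\ge b_j$. By part (b), $y^*$ is feasible in the program that defines $B_j$, so $B_j\ge b_j\ge0$.

The inner edges disjoint from $D$ thus have total penalty at most $\sum_jb_j/B_j\le r$. The other hypothesis is part (c). $\square$

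**Lemma 5** *Suppose that all $B_j\ge0$ and that $\mu$ satisfies (6). In polynomial time we can find $J\subseteq T$ with*
$$\omega(J)\ge\frac{\gamma Z}{256r}-W$$
*and, for every $j$,*
$$\ell_j(E(S\setminus J))\ge\ell_j(E(S))-\frac{\sigma_j}{2}-\frac{B_j}{2r}.$$

**Proof.** For $\nu\in[0,1]^T$ put
$$\Phi(\nu)=2rP(\nu)+\sum_{j:\ \sigma_j>0}\frac2{\sigma_j}\sum_{e\text{ boundary}}\ell_j(e)\prod_{v\in e\cap T}\nu_v.$$
Let $\lambda=1/(32r)$. Then $f^2\lambda^f\le4\lambda^2$, and $(k+1)\lambda^k\le2\lambda$ for $k\ge1$. By (7), every boundary edge therefore has $\lambda^{|e\cap T|}\le8\lambda(1-x(e))$. Consequently
$$\Phi(\lambda\mu)\le40f^2r^2\lambda^f+16r\lambda\le160r^2\lambda^2+\frac12<1.$$
Also $\omega(\lambda\mu)=\gamma Z/(256r)$.

Start from $\nu=\lambda\mu$, and set the coordinates of weight zero to $0$. While there are two fractional coordinates $u$ and $v$, consider the segment in $[0,1]^T$ obtained by adding $t/\omega(u)$ to $\nu_u$ and subtracting $t/\omega(v)$ from $\nu_v$. The weight is constant on this segment. The polynomial $\Phi$ is multilinear with nonnegative coefficients, so it is concave in $t$. We can therefore move to an endpoint without increasing $\Phi$, and one more coordinate becomes integral.

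At the end, round down the remaining fractional coordinate, if there is one. We obtain the indicator vector of a set $J$ that has the required weight and satisfies $\Phi(1_J)<1$.

Two kinds of edges are lost by discarding $J$.

- The inner edges contained in $J$ have total penalty less than $1/(2r)$. None of these penalties was truncated at $1$, so the total $\ell_j$-length of these edges is at most $B_j/(2r)$.
- The boundary edges with $e\cap T\subseteq J$ have total $\ell_j$-length at most $\sigma_j/2$. For $\sigma_j>0$ this follows from $\Phi(1_J)<1$. For $\sigma_j=0$, inequality (7) shows that every boundary edge has $\ell_j(e)=0$. $\square$

**Lemma 6** *Procedure **Improve** always returns a cover of weight at most $f\,\omega(C^*)+2rW$. With probability at least $1/2$, this cover is good.*

**Proof.** Let $J$ be as in Lemma 5, and define
$$x'=\Big(1-\frac1{2r}\Big)x^0+\frac1{2r}\sum_{i=1}^rz^i.$$
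Its coordinates are at most $\frac1{2f}+\frac12\le1$. For every $j$,
$$\begin{array}{rcll}s_j(x')&\ge&s_j\big((1-\frac1{2r})x^0+\frac1{2r}z^j\big)&[\text{monotonicity}]\\&\ge&(1-\frac1{2r})s_j(x^0)+\frac1{2r}B_j&[\text{concavity}]\\&\ge&\frac12\sigma_j+\frac1{2r}B_j&[\text{by (8)}]\\&\ge&\ell_j(E(S))-\ell_j(E(S\setminus J))&[\text{by Lemma 5}].\end{array}$$
This says that $x'$ is a fractional cover of the instance with vertex set $V\setminus S$, the outer edges, and the bounds $\widehat\ell_j-\ell_j(E(S\setminus J))$. We apply **Round** to $x'$ in that instance. Then $C=(S\setminus J)\cup\mathbf{Round}(x')$ is a cover.

So every member of the list is a cover. The first claim follows because $\mathbf{Round}(x)$ is in the list.

For the second claim we may assume the second alternative of Theorem 2.1. By Lemma 4 and Theorem 3.1, one of the three samples satisfies (6) with probability at least $1-(3/4)^3>1/2$. By part (b) and the choice of the $z^i$, we have $f\,\omega(x')\le\varepsilon+7\varepsilon/2\le5\varepsilon$. The corresponding cover $C$ satisfies
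$$\begin{array}{rcll}\omega(C)&\le&\omega(S)-\omega(J)+5\varepsilon+2rW&[\text{by Lemma 1}]\\&\le&fZ+6\varepsilon-\gamma Z/(256r)+(2r+1)W&[\text{by (a) and Lemma 5}]\\&=&fZ+(1152-2048)\,r\eta Z+(2r+1)W&[\text{definitions of }\varepsilon,\eta]\\&\le&(f-\eta)\,\omega(C^*)+(2r+1)W&[Z\le\omega(C^*)].\end{array}$$
$\square$

**Theorem 4.1** *Let $0<\gamma\le1$. Let $A$ return set covers of $\Delta_E$-uniform hypergraphs with at most $41\Delta_E^3r|V|/\gamma$ vertices, whose cardinality is within a factor $\Delta_E-\gamma$ of the minimum with probability at least $1/2$. Then, for arbitrary nonnegative weights and $r$ nonnegative length functions, Algorithm **PartialCover** always returns a $\Delta_E$-approximate cover $C$. With probability at least $1/2$,*
$$\omega(C)\le\Big(\Delta_E-\frac{\gamma}{2^{19}r^2}\Big)\,\omega(C^*).$$

**Proof.** Every set in the list is a cover. If $|C^*|\le4r+2$, then $C^*$ is in the list.

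Otherwise, consider the iteration in which $Q$ consists of the $4r+2$ heaviest vertices of $C^*$. The set $C^*\setminus Q$ is a cover of $H_Q$, and the largest weight $W_Q$ in $H_Q$ satisfies $(2r+1)W_Q\le\omega(Q)/2$. With probability at least $1/2$,
$$\begin{array}{rcll}\omega(C)&\le&\omega(Q)+(f-\eta)\,\omega(C^*\setminus Q)+(2r+1)W_Q&[\text{by Lemma 6}]\\&\le&\frac32\,\omega(Q)+(f-\eta)\,\omega(C^*\setminus Q)&\\&\le&(f-\eta)\,\omega(C^*)&[f-\eta\ge\frac32].\end{array}$$
The same computation with the first claim of Lemma 6 shows that $\omega(C)\le f\,\omega(C^*)$ always holds. $\square$

Keeping the best of $k$ independent runs reduces the failure probability to $2^{-k}$.

**Lemma 7** *Algorithm **PartialCover** makes at most $3|V|^{4r+2}$ calls to $A$. The rest of its work takes time $|V|^{4r+2}$ times a polynomial in the input size and $1/\gamma$.*

**Proof.** There are at most $n^{4r+2}$ calls to **Improve**. Each one solves $O(r)$ linear programs of polynomial size and calls **Round** a constant number of times. It also runs **Sample** and the rounding of Lemma 5 at most three times.

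A hypergraph $\widetilde H$ is built in at most $fn|E|$ trials, each of which adds at most $41f^3rn/\gamma$ edges. As usual, we count a random choice with rational probabilities as an elementary step. The rounding in Lemma 5 takes at most $n$ moves. These only add and subtract the quantities $\omega(v)\nu_v$ and $\omega(v)$, so all numbers keep polynomial size. $\square$

**Corollary 1** *The partial vertex cover problem, with arbitrary nonnegative weights and lengths, has a randomized polynomial time $\big(2-\Omega(1/\sqrt{\log|V|})\big)$-approximation algorithm. The same holds for any fixed number $r$ of covering requirements, with a constant that depends on $r$.*

**Corollary 2** *For fixed $\Delta_E$ and $r$, the partial set cover problem with $r$ requirements and arbitrary nonnegative weights and lengths has a randomized polynomial time $\big(\Delta_E-\Omega(\log\log|V|/\log|V|)\big)$-approximation algorithm. The constant depends on $\Delta_E$ and $r$.*

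**Proof of both corollaries.** Let $A$ be the algorithm of [17], respectively [13], with its input padded to $n^2$ vertices by isolated vertices. It provides $\gamma=\Theta(1/\sqrt{\log n})$, respectively $\gamma=\Theta(\log\log n/\log n)$. A guarantee in expectation is enough here: by Markov's inequality, the best of $O(f/\gamma)$ runs has ratio at most $f-\gamma/2$ with probability at least $1/2$.

For all sufficiently large $n$ we have $41f^3rn/\gamma\le n^2$, so Theorem 4.1 and Lemma 7 apply. Smaller instances are solved by enumeration. $\square$

Set cover is itself a special case of partial set cover. Any improvement in the order of the saving in either corollary would therefore also improve the corresponding bound of [17] or [13] for the classic problem.

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

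[2] S. Bandyapadhyay, A. Banik, and S. Bhore. On colorful vertex and edge cover problems. *Algorithmica*, 85:3816–3827, 2023.

[3] R. Bar-Yehuda. Using homogeneous weights for approximating the partial cover problem. *Journal of Algorithms*, 39:137–144, 2001.

[4] R. Bar-Yehuda and S. Even. A linear time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2:198–203, 1981.

[5] S. K. Bera, S. Gupta, A. Kumar, and S. Roy. Approximation algorithms for the partition vertex cover problem. *Theoretical Computer Science*, 555:2–8, 2014.

[6] N. Bshouty and L. Burroughs. Massaging a linear programming solution to give a 2-approximation for a generalization of the vertex cover problem. In *STACS*, pages 298–308, 1998.

[7] C. Chekuri, K. Quanrud, and Z. Zhang. On approximating partial set cover and generalizations. arXiv:1907.04413, 2019.

[8] A. Clementi and L. Trevisan. Improved non-approximability results for minimum vertex cover with density constraints. *Theoretical Computer Science*, 225:113–128, 1999.

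[9] P. Crescenzi, R. Silvestri, and L. Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. *Information and Computation*, 167:10–26, 2001.

[10] R. Dabas, S. Khuller, and E. Rivkin. Weighted partition vertex and edge cover. arXiv:2508.13055, 2025.

[11] R. Gandhi, S. Khuller, and A. Srinivasan. Approximation algorithms for partial covering problems. *Journal of Algorithms*, 53:55–84, 2004.

[12] K. Georgiou, A. Jiang, E. Lee, A. A. Olave, I. Seong, and T. Upadhyaya. Lift & project systems performing on the partial-vertex-cover polytope. arXiv:1409.6365.

[13] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM Journal on Computing*, 31:1608–1623, 2002.

[14] E. Halperin and A. Srinivasan. Improved approximation algorithms for the partial vertex cover problem. In *APPROX*, LNCS 2462, pages 161–174, 2002.

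[15] D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics*, 6:243–254, 1983.

[16] T. Inamdar and K. Varadarajan. On partial covering for geometric set systems. In *SoCG*, 2018.

[17] G. Karakostas. A better approximation ratio for the vertex cover problem. *ACM Transactions on Algorithms*, 5(4), 2009.

[18] Karthik C. S. and D. Minzer (communicators). Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

[19] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[20] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. In *ESA*, pages 468–479, 2006.

[21] J. Mestre. Lagrangian relaxation and partial cover. In *STACS*, pages 539–550, 2008.

[22] G. L. Nemhauser and L. E. Trotter, Jr. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

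[23] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
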